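# The Golden Ratio Threshold for Euclidean k-Center Sets Clustering with O(k) Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

In $k$-center sets clustering one must cover a collection of point sets in $\mathbb{R}^d$, of total size $n$, by $k$ equal balls of minimum radius, so that every set lies inside a single ball. Hossain and Raichel gave a 2-approximation, matching the classical ratio for points. We determine the best ratio achievable in polynomial time when $d$ is part of the input and the algorithm may use a constant factor more than $k$ centers. Assuming P ≠ NP, it is the golden ratio $\varphi=(1+\sqrt5)/2$.

Specifically, a greedy algorithm achieves ratio $\varphi+\varepsilon$ with $O(k/\varepsilon^2)$ centers in $O(dnk/\varepsilon^2)$ time, while ratio $\varphi-\varepsilon$ is NP-hard with $Kk$ centers for every constant $K$. Points admit ratio $\sqrt2+\varepsilon$ in this regime, so here sets are strictly harder to cluster than points. Ratio $\varphi+\varepsilon$ remains achievable with $O_\varepsilon(k)$ centers when each set pays any monotone norm of its distances to its center, given access to values and subgradients of the norm. When each set pays the sum of its distances, the threshold is $\sqrt2$, again assuming P ≠ NP.

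**Keywords and phrases** Clustering, $k$-center, bicriteria approximation, hardness of approximation

## 1 Introduction

Given a point set and an integer $k$, the $k$-center problem asks for $k$ centers minimizing the largest distance from a point to its nearest center. In general metric spaces its approximability is settled. The greedy algorithm of Gonzalez [9] has ratio 2, and any smaller ratio is NP-hard [12]. The reduction is from dominating set, so the hardness persists even if the algorithm may open $Kk$ centers, for any constant $K$.

In Euclidean space, ratios below roughly 1.82 are NP-hard with exactly $k$ centers [7], but extra centers do help. For constant $d$, a grid gives ratio $1+\varepsilon$ with $O(k/\varepsilon^d)$ centers. In any dimension, running the greedy algorithm for $O(k/\varepsilon)$ rounds gives ratio $\sqrt2+\varepsilon$. It is therefore natural to ask for the *threshold* of a Euclidean clustering problem: the infimum of the ratios achievable in polynomial time with $O(k)$ centers, where the hidden constant does not depend on $d$.

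### Sets Clustering

In sets clustering, introduced by Xu and Xu [18], the input is a collection $\mathcal P=\{P_1,\dots,P_m\}$ of point sets, and each set must be assigned to one center as a whole. A set pays a local cost, such as the maximum or the sum of the distances from its points to that center. We minimize the largest local cost. Following Hossain and Raichel [11], we call these two objectives $cost_{\infty,\infty}$ and $cost_{\infty,1}$.

The results of [11] suggest that sets may be no harder than points. For $cost_{\infty,\infty}$ they match the ratio and running time of the Gonzalez algorithm, and for the $k$-means analogue they give a lossless reduction to points. We show that for $k$-center with $O(k)$ centers there is a real gap, and we find its exact size.

- **$k$-center:** For $cost_{\infty,\infty}$ with $k$ centers, [18] gave a $(1+\sqrt3)$-approximation in constant dimension, and [11] gave a 2-approximation in any metric. In Section 3 we obtain ratio $\varphi+\varepsilon$ with $O(k/\varepsilon^2)$ centers in any Euclidean dimension.
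- **Hardness:** Section 4 contains our main result. For all constants $K$ and $\varepsilon>0$, achieving ratio $\varphi-\varepsilon$ for $cost_{\infty,\infty}$ with $Kk$ centers is NP-hard. This holds with $d=O(\log n)$ and with sets whose size depends only on $K$ and $\varepsilon$. Thus, unless P = NP, the threshold is $\varphi\approx1.618$.
- **Other local costs:** In Section 5 we obtain ratio $\varphi+\varepsilon$ with $O_\varepsilon(k)$ centers when each set has its own monotone norm as local cost, with efficiently computable values and subgradients. So no such cost has a higher threshold than the maximum, unless P = NP. For $cost_{\infty,1}$, where [11] gave a $(3+\varepsilon)$-approximation in the plane with $k$ centers, we show that the threshold is $\sqrt2$ unless P = NP.

All of these statements concern $O(k)$ centers. They do not improve the known bounds for exactly $k$ centers.

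The closest prior work on hardness realizes covering problems in Euclidean space through the Johnson graph, by covering $t$-sets with $(t-1)$-sets [5, 10]. That geometry is poorly suited to ratios above $\sqrt2$. If two opposite corners of a rectangle each cover a set with radius 1, then the other corners cover it with radius $\sqrt2$. In the Johnson graph these other corners include the $(t-2)$-sets, of which there are far fewer.

We instead build hard instances that locally look like a tree with mutually orthogonal edges. For this we borrow the graph covers of Arzhantseva, Guentner and Špakula [2] and Ostrovskii [13], and the container method of Saxton and Thomason [16]. We combine them with a hardness result for hitting set on hypergraphs whose edges are geometrically short.

## 2 Setup

Let $\mathcal P=\{P_1,\dots,P_m\}$ be a collection of finite sets of rational points in $\mathbb R^d$, and let $n=\sum_i|P_i|$. We use the notation of [11]:

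- $f_\infty(c,P)=\max_{p\in P}\|c-p\|$ and $f_1(c,P)=\sum_{p\in P}\|c-p\|$
- $f_\beta(C,P)=\min_{c\in C}f_\beta(c,P)$
- $cost_{\infty,\beta}(C,\mathcal P)=\max_i f_\beta(C,P_i)$

Let $optcost_{\infty,\beta}(k,\mathcal P)$ be the minimum cost of $k$ centers in $\mathbb R^d$. A *$(K,\rho)$-approximation* is a set of at most $Kk$ centers of cost at most $\rho\cdot optcost_{\infty,\beta}(k,\mathcal P)$. The *threshold* of an objective is the infimum of all $\rho$ such that, for some constant $K$, a $(K,\rho)$-approximation can be computed in polynomial time.

We often use $\varphi=1+1/\varphi$ and $1=1/\varphi+1/\varphi^2$. In Sections 3 and 5, $\delta$ is the reciprocal of a positive integer. There we treat square roots as exact, since rounding them only affects the constants in front of $\delta$.

▶ **Observation 1.** *Among any $s\ge2$ vectors of norm at most 1, some two have inner product at least $-1/(s-1)$. Otherwise their sum would have negative squared norm.*

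This gives the standard bound for points. After $Kk$ rounds of the Gonzalez algorithm there are $Kk+1$ points whose pairwise distances are at least the current cost. Some $K+1$ of them lie in one optimal ball, so the ratio is at most $\sqrt{2+2/K}$.

## 3 k-center Sets Clustering

The greedy algorithm of [11] opens an arbitrary point of the furthest set. Running it longer does not help, as the single set $\{-1,1\}\subset\mathbb R$ shows. We instead open the center of the set's minimum enclosing ball, the representative also used in [18]. The analysis rests on the following inequality.

▶ **Lemma 2.** *Let $x,w,w'\in\mathbb R^d$ satisfy $\|w'\|\le\|w\|$ and $\langle w,w'\rangle\ge0$. Then*
$$\|x-w'\|\le\sqrt{\|x-w\|^2+\|w\|^2}+\|x\|/\varphi.$$

**Proof.** The case $w=0$ is trivial, so scale to $\|w\|=1$. Write $x=\alpha w+x^\perp$ with $x^\perp\perp w$. Let $v=\|x^\perp\|$, $R=\|x\|$, and $T=\sqrt{(1-\alpha)^2+v^2+1}$. We must show $\|x-w'\|\le T+R/\varphi$. Note that $T^2-R^2=2(1-\alpha)$.

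First suppose $\alpha<0$. Then $T^2\ge R^2+2$, and Cauchy–Schwarz gives
$$1+R/\varphi^2\le\sqrt{2+R^2}\sqrt{1/2+1/\varphi^4}\le T.$$
Hence $\|x-w'\|\le R+1\le T+R/\varphi$.

Now suppose $\alpha\ge0$. Then $-\langle x,w'\rangle\le v$, so $\|x-w'\|^2\le R^2+1+2v$. Since $\varphi(v-1/\varphi)^2\ge0$,
$$1+2v\le\varphi(1+v^2)=\varphi T^2-\varphi(1-\alpha)^2.$$
In $\mathbb R^{d+1}$, $T$ is the distance from $(x,0)$ to $(w,1)$, so $T+R\ge\sqrt2$. Therefore $(T-R)^2\le2(1-\alpha)^2\le\varphi^2(1-\alpha)^2$, and
$$\|x-w'\|^2\le R^2+\varphi T^2-(T-R)^2/\varphi=(T+R/\varphi)^2.\qquad◀$$

▶ **Lemma 3.** *Let $s\ge2/\delta^2$ and $0<r_1\le\dots\le r_s$. Let $o,y_1,\dots,y_s$ be points with $\|y_j-o\|\le r_j$ for all $j$. Then there are $i<j$ such that every $p\in\mathbb R^d$ satisfies*
$$\|p-y_i\|\le\sqrt{\|p-y_j\|^2+\|y_j-o\|^2}+\|p-o\|/\varphi+2\delta r_j.$$

**Proof.** Take $o$ as the origin, and write $y_j=\|y_j\|u_j$ with $u_j$ a unit vector. At least $2/\delta$ of the values $\|y_j\|/r_j$ lie in a common interval of length $\delta$. By Observation 1, two of these indices $i<j$ have $\langle u_i,u_j\rangle\ge-\delta$. They also satisfy $\|y_i\|\le\|y_j\|+\delta r_j$.

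Project $y_i$ onto the halfspace $\langle\cdot,u_j\rangle\ge0$, and then shrink it, if necessary, to norm $\|y_j\|$. Each step moves it by at most $\delta r_j$. Apply Lemma 2 with the resulting vector as $w'$, with $w=y_j$, and with $x=p$. ◀

**Algorithm 1** **ballGreedy**$(k,\mathcal P,\delta)$.

```
For each P, compute a point c(P) within δ·rad(P) of the center of its
    minimum enclosing ball, where rad(P) is the radius of that ball.
Set Q_1 = P_1 and C = {c(Q_1)}.
for j = 2 to 2k/δ² do
    Let Q_j be a set maximizing f_∞(C, P), and add c(Q_j) to C.
return C
```

▶ **Theorem 4.** *For $0<\varepsilon\le1$ and $\delta=1/\lceil3/\varepsilon\rceil$,* **ballGreedy** *computes an $(O(1/\varepsilon^2),\varphi+\varepsilon)$-approximation for $cost_{\infty,\infty}$ in $O(dnk/\varepsilon^2)$ time.*

**Proof.** Fix any $r>optcost_{\infty,\infty}(k,\mathcal P)$, and let $b_j$ be the center of the minimum enclosing ball of $Q_j$. Some optimal center $o$ serves $Q_j$ for at least $2/\delta^2$ indices $j$.

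Every closed halfspace whose boundary passes through $b_j$ contains a point of $Q_j$ at distance $\mathrm{rad}(Q_j)$ from $b_j$ [4]. Thus for these indices,
$$\mathrm{rad}(Q_j)^2+\|b_j-o\|^2\le f_\infty(o,Q_j)^2\le r^2.$$
Lemma 3, with all radii equal to $r$, now gives $i<j$ with $f_\infty(b_i,Q_j)\le(1+1/\varphi+2\delta)r$. So $f_\infty(c(Q_i),Q_j)\le(\varphi+3\delta)r$. The set $Q_j$ was a furthest set at a time when $c(Q_i)$ was already open, so this also bounds the final cost.

Each $c(P)$ can be computed in $O(d|P|/\delta^2)$ time [3]. If we maintain the values $f_\infty(C,P)$, each round takes $O(dn)$ time. ◀

## 4 Hardness of k-center Sets Clustering

Throughout this section, fix rational numbers $0<\varepsilon<1$ and $0\le\lambda\le2/3$, and let
$$\rho=(1-\varepsilon)\sqrt{1+(1+\lambda)^2}<2,\qquad h=1+\lceil4/\varepsilon^2\rceil.$$
We say that $x$ *serves* a set $P$ if $f_\infty(x,P)<\rho$.

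Our instances have two groups of coordinates. The first group holds a hard hitting set instance, laid out so that a center can reach only a bounded part of it. The second holds a gadget of constant size, which limits what a center can do within that part.

### 4.1 Hitting Set with Short Edges

We start from Label Cover. An instance is a bipartite graph with edge set $F$, an alphabet $\Sigma$, and a map $\pi_f:\Sigma\to\Sigma$ for each edge $f=(a,b)$. A labeling of the vertices satisfies $f$ if $\pi_f$ sends the label of $a$ to the label of $b$.

▶ **Theorem 5** ([1, 8, 15]). *For every $\zeta>0$ there are $\Sigma$ and $\Delta\ge2$ such that, on instances with alphabet $\Sigma$ and all degrees between 1 and $\Delta$, it is NP-hard to distinguish whether some labeling satisfies all edges or every labeling satisfies less than a $\zeta$ fraction.*

To shorten the constraints, we subdivide each edge into $R$ links. This weakens the gap, which we restore by taking a product of $O(R)$ copies. A step in all copies at once has length only $O(1/\sqrt R)$. The growth of the lists in the proof is a discrete analogue of the fact that, in high dimension, some small cube meets many parts of any partition into parts of bounded volume [17].

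▶ **Lemma 6.** *For every positive integer $K$ there is an integer $M$ for which the following problem is NP-hard. The input is a hypergraph $(V,\mathcal E)$, an integer $\tau\ge|V|/M$, and a map $\psi$ from $V$ to rational points in Euclidean space, such that*

1. *$\psi(e)$ has diameter at most $\varepsilon$ for each $e\in\mathcal E$, and*
2. *for each $v\in V$, at most $M$ vertices $v'$ have $\|\psi(v)-\psi(v')\|\le6$.*

*The task is to distinguish whether there is a hitting set of size at most $\tau$ or every hitting set has size more than $K\tau$.*

**Proof.** Apply Theorem 5 with $\zeta=1/(64K)$. Choose an integer $R\ge2$ with $13\sqrt{32K\Delta/R}\le\varepsilon$, and let $s=16K\Delta R$.

Replace each edge $f=(a,b)$ by a path of $R$ *links*. The link at $b$ carries the constraint $\pi_f$, and the other links require equal labels. Let $Y$ be the node set of the subdivided graph, so $|Y|\le2R|F|$.

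Set $V=Y^s\times\Sigma^s$ and $\tau=|Y|^s$. A *cell* is a tuple $x=(x_1,\dots,x_s)$ of links. Its *corners* are the tuples $u\in Y^s$ in which each $u_i$ is an endpoint of $x_i$. A *labeling* $\sigma$ of $x$ chooses, separately for each $i$, labels for the endpoints of $x_i$ that satisfy its constraint. It induces a label $\sigma|_u\in\Sigma^s$ at each corner. Let
$$V(x,\sigma)=\{(u,\sigma|_u):u\text{ is a corner of }x\}.$$
For each cell $x$, put in $\mathcal E$ every subset of $\mathrm{corners}(x)\times\Sigma^s$ that meets $V(x,\sigma)$ for all labelings $\sigma$. Then $S\subseteq V$ is a hitting set exactly when, for every cell $x$, it contains some $V(x,\sigma)$. Indeed, if it contains none, then $(\mathrm{corners}(x)\times\Sigma^s)\setminus S$ is an edge. The hypergraph has polynomial size.

*The map.* Place each original vertex $a$ at $13\cdot\mathbf 1_a$, where $\mathbf 1_a$ is its own coordinate vector, and space the nodes of each path evenly along the corresponding segment. Let $\psi(u,\cdot)$ be the concatenation of the positions of $u_1,\dots,u_s$. The corners of a cell have diameter $13\sqrt{2s}/R\le\varepsilon$, which gives (1).

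Each node has some coordinate $a$ of value at least $6.5$, so all nodes within distance 6 of it lie on paths incident to $a$. Thus (2) and $\tau\ge|V|/M$ hold with $M=((\Delta R+1)|\Sigma|)^s$.

*Completeness.* A labeling satisfying all of $F$ extends to $Y$. Taking the induced label at every $u\in Y^s$ gives a hitting set of size $\tau$.

*Soundness.* Let $S$ be a hitting set of size at most $K\tau$. For each cell $x$, fix $\sigma(x)$ with $V(x,\sigma(x))\subseteq S$. Independently for each $i$, choose a uniform node $u_i$ and a uniform link $x_i$ incident to it. For $0\le j\le s$, define
$$L_j=\{\sigma(x')|_u : x'\text{ is a cell with corner }u,\text{ and }x'_i=x_i\text{ for all }i>j\}.$$
Then $L_0\subseteq\dots\subseteq L_s$, and $\mathbb E|L_s|\le|S|/\tau\le K$. So some $j$ has $\Pr[L_j\ne L_{j-1}]\le K/s$. Fix the pairs $(u_i,x_i)$ with $i\ne j$ so that, over the remaining choice of $(u_j,x_j)$,
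$$s\Pr[L_j\ne L_{j-1}]+\mathbb E|L_j|\le2K.\tag{1}$$

Now $L_j$ depends only on the node $y=u_j$. Let $\Lambda(y)\subseteq\Sigma$ be the nonempty set of its $j$th coordinates. The cells defining $L_{j-1}$ depend only on the link $\ell=x_j$. Let $\Lambda(\ell)$ be the set of satisfying pairs of labels that these cells give to $\ell$ in coordinate $j$. Call the incident pair $(y,\ell)$ *good* if $L_j=L_{j-1}$. For a good pair, restricting $\Lambda(\ell)$ to $y$ gives exactly $\Lambda(y)$.

Each incident pair has probability at least $1/(\Delta|Y|)$. By (1), at most $2K\Delta|Y|/s\le|F|/4$ pairs are not good. So at least $3|F|/4$ of the paths contain only good pairs. On such a path, for $f=(a,b)$, every interior node has list $\Lambda(a)$, and $\Lambda(b)=\pi_f(\Lambda(a))$.

By (1) again, $\sum_y|\Lambda(y)|\le4KR|F|$. A path has at least $R/2$ interior nodes, so at most $|F|/4$ of these paths have $|\Lambda(a)|>32K$. Label every original vertex by a uniform element of its list. Each of the remaining edges, of which there are at least $|F|/2$, is satisfied with probability at least $1/(32K)$. Hence some labeling satisfies a $\zeta$ fraction of $F$. ◀

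### 4.2 The Gadget

▶ **Definition 7.** *A $(t,D)$-system consists of disjoint sets $O_1,\dots,O_t$ of $N$* sites *each, and a collection of* blocks*, each containing one site from every $O_i$. Every site lies in exactly $D$ blocks, and two distinct blocks share at most one site. Sets $B_i\subseteq O_i$* span *a block $(o_1,\dots,o_t)$ if $o_i\in B_i$ for all $i$.*

For $t\ge2$ we have $N\ge D$. The next lemma is the source of the golden ratio. It is essential that $h$ does not depend on $t$ or $D$.

▶ **Lemma 8.** *For all $t,D\ge2$ there is a $(t,D)$-system whose sites are rational points in Euclidean space, with a finite rational point set $G_z$ for each block $z$, such that*

1. *$f_\infty(o,G_z)=\sqrt{1+\lambda^2}$ for every site $o$ of $z$, and*
2. *for every point $x$ there is a set $A(x)$ of at most $h$ sites that meets every block $z$ for which $x$ serves $G_z$.*

*If $\lambda=0$, each $G_z$ is a single point.*

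**Proof.** We use the $\mathbb Z_2$-homology cover [2, 13]. Let $B$ be a connected graph with a root $b_0$. The vertices of its cover $\tilde B$ are the sets $\xi\subseteq E(B)$ that arise as the set of edges used an odd number of times by a walk from $b_0$. The endpoint $\mathrm{end}(\xi)$ of the walk is determined by $\xi$, since the vertices of odd degree in $\xi$ form the set $\{b_0\}\triangle\{\mathrm{end}(\xi)\}$. Join $\xi$ to $\xi\triangle\{e\}$ for every edge $e$ incident to $\mathrm{end}(\xi)$.

The graph $\tilde B$ is connected, and $\mathrm{end}$ is a covering map, so its fibers have equal size. A cycle in $\tilde B$ projects to a non-backtracking closed walk that uses every edge an even number of times. Hence the girth of $\tilde B$ is at least twice that of $B$.

Apply this construction four times to the complete bipartite graph $K_{t,D}$, obtaining a graph $B$ of girth at least 64, and consider $\tilde B$. Let $O_i$ be the set of vertices of $\tilde B$ lying over the $i$th vertex on the side of $K_{t,D}$ of size $t$. Every other vertex $z$ of $\tilde B$ is a block, whose sites are its neighbors. This is a $(t,D)$-system, as $\tilde B$ has no 4-cycle. View the vertices of $\tilde B$ as points of $\{0,1\}^{E(B)}$, and let
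$$G_z=\{z\pm\lambda\mathbf 1_e : e\in E(B)\text{ is not incident to }\mathrm{end}(z)\}.$$
A site of $z$ differs from $z$ in one coordinate, and that coordinate is an edge incident to $\mathrm{end}(z)$. This gives (1).

For (2), call a block $z$ served if $x$ serves $G_z$. Since $z$ is in the convex hull of $G_z$, every served block has $\|x-z\|<2$. If none is served, take $A(x)=\emptyset$. Otherwise fix a served block $z_0$. Call an edge $e$ of $B$ *heavy* if $x$ and $z_0$ differ by more than $\varepsilon$ in coordinate $e$. There are at most $4/\varepsilon^2$ heavy edges.

Let $A(x)$ contain one site of $z_0$, and every site $o$ within graph distance 16 of $z_0$ for which $\mathrm{end}(o)$ is incident to a heavy edge. By the girth bound, $\mathrm{end}$ is injective on the ball of radius 16 around $z_0$. Only one endpoint of each edge of $B$ has sites lying over it, so $|A(x)|\le h$.

Let $z\ne z_0$ be served. Then $z\triangle z_0$ has $\|z-z_0\|^2<16$ edges, so it is a nonempty forest in $B$. Only $\mathrm{end}(z_0)$ and $\mathrm{end}(z)$ can have odd degree in it, so it is a path between them. Its length is even, since $B$ is bipartite. Let $e'$ and $e$ be its last two edges, where only $e$ is incident to $\mathrm{end}(z)$.

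If neither edge is heavy, then $x$ and $z$ differ by at least $1-\varepsilon$ in both coordinates. One of the points $z\pm\lambda\mathbf 1_{e'}$ of $G_z$ is then at distance at least
$$\sqrt{(1-\varepsilon)^2+(1-\varepsilon+\lambda)^2}\ge\rho$$
from $x$, a contradiction. So one of the two edges is heavy. The site $z\triangle\{e\}$ of $z$ lies over their common endpoint and is within distance 16 of $z_0$. It therefore belongs to $A(x)$. ◀

We will color the sites at random, and must then rule out solutions that are tailored to the coloring. To do so we approximate the relevant sets of sites by members of a small family. This is the container method of [16], and we prove the version we need.

▶ **Lemma 9.** *Let $t\ge2$ and $0<\eta\le1$, and let $D$ be sufficiently large. Every $(t,D)$-system has a family $\mathcal L$ of at most $e^{\eta N}$ sets, called* containers*, with the following property. If sets $B_i\subseteq O_i$ span no block, then there are containers $L_i\subseteq O_i$ with $|B_i\setminus L_i|\le\eta N$ that span at most an $\eta$ fraction of the blocks.*

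**Proof.** Let $\eta_i=\eta(\eta/8)^{t-i}$. Choose $p>0$, depending only on $t$ and $\eta$, so that there are at most $e^{\eta N/2}$ sets of at most $3ptN$ sites. For a site $o$ and a set $W$, let $\deg_W(o)$ be the fraction of the blocks through $o$ whose other sites all lie in $W$. Let $\mathcal L$ consist of the sets
$$L(i,W)=\{o\in O_i:\deg_W(o)\le p^{t-1}\eta_i/2\},\qquad |W|\le3ptN.$$
Then $|\mathcal L|\le te^{\eta N/2}\le e^{\eta N}$, because $N\ge D$ is large.

We replace the sets one at a time. Suppose that $L_1,\dots,L_{i-1},B_i,\dots,B_t$ span at most an $\eta_{i-1}$ fraction of the blocks, as is true for $i=1$. Let $U$ be the union of these sets other than $B_i$, and let $\theta=\eta_i/4$. Form $W$ by keeping each site of $U$ independently with probability $p$.

The blocks through a site $o\in O_i$ are disjoint apart from $o$. So $\deg_W(o)/p^{t-1}$ has mean $\deg_U(o)$ and variance at most $1/(p^{t-1}D)$. Call $o$ *bad* if this variable deviates from its mean by more than $\theta$. For large $D$, Chebyshev's inequality bounds the probability of this by $\theta/3$. By Markov's inequality, some outcome has $|W|\le3ptN$ and at most $\theta N$ bad sites. Set $L_i=L(i,W)$.

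A site of $L_i$ that is not bad has $\deg_U(o)\le3\theta$. So after replacing $B_i$ by $L_i$, at most a $4\theta=\eta_i$ fraction of the blocks is spanned. A site of $B_i\setminus L_i$ that is not bad has $\deg_U(o)>\theta$. Hence $|B_i\setminus L_i|\le\eta_{i-1}N/\theta+\theta N\le\eta N$. ◀

### 4.3 The Reduction

▶ **Theorem 10.** *For every positive integer $K$, with $d$ part of the input, it is NP-hard to distinguish*
$$optcost_{\infty,\infty}(k,\mathcal P)\le\sqrt{1+\lambda^2}+\varepsilon\quad\text{from}\quad optcost_{\infty,\infty}(Kk,\mathcal P)\ge(1-\varepsilon)\sqrt{1+(1+\lambda)^2}.$$
*The size of each set is bounded by a function of $K$ and $\varepsilon$, and is 1 if $\lambda=0$.*

**Proof.** Apply Lemma 6 with $4hK+4$ in place of $K$. This gives a constant $M$ and an instance $(V,\mathcal E,\tau,\psi)$. Greedily choose colors $\chi(v)\in\{1,\dots,M\}$ so that distinct vertices within distance 6 get distinct colors. Every edge has at most $M$ vertices, and every vertex is in at most $2^M$ edges. Fix a vertex $v_e$ in each edge $e$. Set
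$$t=2M,\qquad J=(2t)^M,\qquad q=\frac1{4hKMt},\qquad\gamma=\frac q{8Mt},\qquad\eta=\frac{\gamma^2}J.$$

*Coloring the gadget.* Take the system of Lemma 8 with $D$ a sufficiently large constant, and the family $\mathcal L$ of Lemma 9. Color the sites independently, using each color $c\in\{1,\dots,M\}$ with probability $q_c=q$, and color 0 with probability $q_0=1-Mq\ge1/2$.

Call a set $X$ *simple* if it is some $O_i$, or is obtained from some $O_i$ by removing an intersection of at most $J$ containers. There are at most $t(2^J+1)e^{\gamma^2N}$ simple sets. By Hoeffding's inequality, for a fixed simple $X$ and color $c$, the bound
$$\big|\,\#\{\text{sites of color }c\text{ in }X\}-q_c|X|\,\big|\le\gamma N\tag{2}$$
fails with probability at most $2e^{-2\gamma^2N}$. Since $N\ge D$ is large, some coloring satisfies (2) for all simple sets and all colors. Fix it. The colored gadget depends only on $K$, $\varepsilon$ and $\lambda$, so the reduction is deterministic.

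*The instance.* A *placement* is a pair $(e,\sigma)$ where $e\in\mathcal E$ and $\sigma:e\to\{1,\dots,t\}$ is injective. Each vertex occurs in at most $J$ placements. A block $(o_1,\dots,o_t)$ *matches* $(e,\sigma)$ if $o_{\sigma(v)}$ has color $\chi(v)$ for each $v\in e$, and its other sites have color 0. Whenever a block $z$ matches a placement of $e$, put
$$P_{e,z}=\{\psi(v_e)\}\times G_z$$
into $\mathcal P$. Let $k=\lfloor2qtN\tau\rfloor$.

*Completeness.* Let $S$ be a hitting set of size at most $\tau$. Open the center $(\psi(v),o)$ for each $v\in S$ and each site $o$ of color $\chi(v)$. By (2), each nonzero color has at most $2qtN$ sites, so this opens at most $k$ centers. Given $P_{e,z}$, choose $v\in S\cap e$ and the site of $z$ with color $\chi(v)$. The corresponding center covers $P_{e,z}$ with radius at most $\sqrt{1+\lambda^2}+\varepsilon$.

*Soundness.* Suppose a set $C$ of at most $Kk$ centers serves all of $\mathcal P$. We construct a hitting set of size at most $(4hK+4)\tau$.

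Call a center $(x',x'')$ *near* $v$ if $\|x'-\psi(v)\|\le3$. A center is near at most $M$ vertices, and their colors are distinct. Let $A_v$ be the union of the sets $A(x'')$ over the centers near $v$. Let $a_v$ be the number of sites of color $\chi(v)$ in $A_v$. Then
$$\sum_va_v\le h|C|\le2hKqtN\tau,\qquad\sum_v|A_v|\le Mh|C|\le N\tau/2.\tag{3}$$

Let $B_{v,i}$ be the set of sites of color $\chi(v)$ in $O_i\setminus A_v$, and let $B'_{v,i}$ be the set of those of color 0. For a placement $(e,\sigma)$, form the tuple that has $B_{v,\sigma(v)}$ in position $\sigma(v)$ for each $v\in e$, and $B'_{v_e,i}$ in every other position $i$.

This tuple spans no block. Indeed, a spanned block $z$ matches $(e,\sigma)$, so some center $(x',x'')$ serves $P_{e,z}$. Then $\|x'-\psi(v_e)\|<2$, so this center is near every $v\in e$. Also $x''$ serves $G_z$, so $A(x'')$ contains a site of $z$. That site belongs to $A_v$ for every $v\in e$, a contradiction.

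Apply Lemma 9 to the tuple of each placement. Let $L_{v,i}$ be the intersection of $O_i$ with the at most $J$ containers assigned to $B_{v,i}$. Define $L'_{v,i}$ from $B'_{v,i}$ in the same way.

A site of color $\chi(v)$ in $O_i\setminus L_{v,i}$ lies either in $A_v$ or in $B_{v,i}\setminus L_{v,i}$, and the latter set has at most $J\eta N\le\gamma N$ sites. The same holds for color 0 and $L'_{v,i}$. So (2) gives
$$q\sum_i|O_i\setminus L_{v,i}|\le a_v+2\gamma tN,\qquad\frac12\sum_i|O_i\setminus L'_{v,i}|\le|A_v|+2\gamma tN.\tag{4}$$

Choose a uniform block $z=(o_1,\dots,o_t)$. Each $o_i$ is then uniform in $O_i$. Define three sets of vertices:

- $S_1$ contains $v$ if $o_i\notin L_{v,i}$ for at least $t/2$ indices $i$.
- $S_2$ contains $v$ if $o_i\notin L'_{v,i}$ for some $i$.
- $S_3$ contains $v_e$ if the containers of some placement of $e$ span $z$.

Their union is a hitting set. To see this, suppose $e$ avoids $S_1\cup S_2$. Each $v\in e$ has more than $t/2\ge|e|$ indices $i$ with $o_i\in L_{v,i}$. So there is a placement $(e,\sigma)$ with $o_{\sigma(v)}\in L_{v,\sigma(v)}$ for all $v\in e$. Moreover, $o_i\in L'_{v_e,i}$ for all $i$. Thus the containers of $(e,\sigma)$ span $z$, and $v_e\in S_3$.

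Finally, (3), (4) and $|V|\le M\tau$ give
$$\begin{aligned}
\mathbb E|S_1|&\le\frac{2}{qtN}\big(2hKqtN\tau+2\gamma tNM\tau\big)\le(4hK+1)\tau,\\
\mathbb E|S_2|&\le\frac2N\big(N\tau/2+2\gamma tNM\tau\big)\le2\tau,\\
\mathbb E|S_3|&\le J|V|\eta\le\gamma^2M\tau\le\tau.
\end{aligned}$$
Hence some block yields a hitting set of size at most $(4hK+4)\tau$. ◀

▶ **Corollary 11.** *For every constant $K$ and every constant $\alpha<\varphi$, computing a $(K,\alpha)$-approximation for $cost_{\infty,\infty}$ is NP-hard. Thus, unless P = NP, the threshold of $cost_{\infty,\infty}$ is $\varphi$.*

**Proof.** At $\lambda=1/\varphi$ we have
$$\frac{1+(1+\lambda)^2}{1+\lambda^2}=\frac{1+\varphi^2}{1+\varphi^{-2}}=\varphi^2.$$
Apply Theorem 10 with $\lambda$ close enough to $1/\varphi$ and $\varepsilon$ small enough. Theorem 4 gives the matching upper bound. ◀

▶ Remark 12. The hardness holds with $d=O(\log n)$. Apply the deterministic dimension reduction of [6] to the input points, preserving their distances within a factor $1\pm\varepsilon$. By Kirszbraun's extension theorem, the radius of the minimum enclosing ball of every subset is preserved within the same factor. Hence so is the optimal cost for every number of centers.

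## 5 Other Variants of k-center Sets Clustering

We now give each set $P_i$ its own monotone norm $g_i$, that is, a norm on $\mathbb R^{P_i}$ that is nondecreasing in the absolute value of each coordinate. Assigning $P_i$ to $c$ costs $g_i((\|c-p\|)_{p\in P_i})$, and we minimize the largest cost. This includes $cost_{\infty,\infty}$, $cost_{\infty,1}$, and their weighted versions.

We assume that for a positive vector $T$ we can compute, in polynomial time, $g_i(T)$ and a *subgradient*. This is a vector $\mu\ge0$ with $\langle\mu,T\rangle=g_i(T)$ and $\langle\mu,T'\rangle\le g_i(T')$ for all $T'$.

Let $r^*$ be the optimal cost. The case $r^*=0$ is trivial to detect and solve. Otherwise some optimal center is assigned two distinct points. So $r^*$ is at least half the smallest nonzero input distance times $\min_{i,p}g_i(\mathbf 1_p)$. It is also at most the diameter times $\max_ig_i(\mathbf 1)$. Thus one of polynomially many guesses $r$ satisfies $r^*\le r\le(1+\delta)r^*$.

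Given $r$, put $r_i=r/g_i(\mathbf 1)$, and rescale $g_i$ so that $g_i(\mathbf 1)=1$. Write $f(c,P_i)$ for the rescaled cost. Subgradients now have coordinate sum at most 1. For the correct guess, every $P_i$ has an optimal center $o$ with $f(o,P_i)\le r_i$.

As in weighted $k$-center [14] and the decision procedure of [11], we process the sets by increasing $r_i$. The difference is that an uncovered set opens a bounded set $Y(P_i,r_i)$ of centers, specified below.

**Algorithm 2** **cover**$(\mathcal P,r,\alpha)$.

```
Set C = {}.
for each P_i, in order of nondecreasing r_i, do
    if f(C, P_i) > α·r_i then
        Mark P_i, and add Y(P_i, r_i) to C.
return C
```

We run this for every guess and return the cheapest output that respects the claimed number of centers. So it suffices to analyze the correct guess.

▶ **Lemma 13.** *Let $W_p$ be vectors of norm at most 1, with weights $\mu_p\ge0$ of sum at most 1. For $\kappa>0$ one can compute in polynomial time a subspace $L$ of dimension at most $\kappa^{-4}$ such that, for every $w$,*
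$$\sum_p\mu_p|\langle W_p,w\rangle|\le\|w_L\|+\kappa\|w\|,$$
*where $w_L$ is the projection of $w$ onto $L$.*

**Proof.** Start with $L=\{0\}$, and let $W_p^\perp$ denote the component of $W_p$ orthogonal to $L$. While some $p$ has $\sum_{p'}\mu_{p'}\langle W_{p'}^\perp,W_p^\perp\rangle^2>\kappa^4$, add $W_p$ to $L$. Each step lowers $\sum_{p'}\mu_{p'}\|W_{p'}^\perp\|^2\le1$ by more than $\kappa^4$, which bounds the dimension.

At the end, the matrix $\sum_p\mu_pW_p^\perp(W_p^\perp)^{\mathsf T}$ has Frobenius norm at most $\kappa^2$. By Cauchy–Schwarz, $\sum_p\mu_p|\langle W_p^\perp,w\rangle|\le\kappa\|w\|$. The claim follows from $\langle W_p,w\rangle=\langle W_p,w_L\rangle+\langle W_p^\perp,w\rangle$. ◀

The next lemma takes the place of the minimum enclosing ball.

▶ **Lemma 14.** *Given a set $P$, its rescaled norm $g$, and $r>0$, one can compute in polynomial time, for fixed $\delta$, a set $Y(P,r)$ of $2^{\mathrm{poly}(1/\delta)}$ points with the following property. For every $o$ with $f(o,P)\le r$, some $y\in Y(P,r)$ satisfies $\|y-o\|\le r$ and*
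$$g\Big(\big(\sqrt{\|p-y\|^2+\|y-o\|^2}\big)_{p\in P}\Big)\le(1+5\delta)r.$$

**Proof.** Scale so that $r=1$. We let $Y$ be the nodes of a tree of depth $\delta^{-6}$. The root is $y_0=\sum_p\mu_pp$, where $\mu$ is a subgradient at $\mathbf 1$. Its coordinates sum to 1, so $\|y_0-o\|\le\sum_p\mu_p\|p-o\|\le1$.

To form the children of a node $y$, do the following for each $a\in\{\delta^2,2\delta^2,\dots,1\}$. Let $T_p=\sqrt{\|p-y\|^2+a}$, let $\mu$ be a subgradient at $T$, and let $W_p=(p-y)/T_p$. Compute $L$ by Lemma 13 with $\kappa=\delta$. Add the children $y\pm\delta^3u$ for each $u$ in an orthonormal basis of $L$.

Consider a node $y$ for which $w=o-y$ has norm at most 1. Choose $a$ with $0\le a-\|w\|^2\le\delta^2$. If $g(T)\le1+5\delta$, then $y$ is the required point by monotonicity.

Otherwise let $R_p=\sqrt{\|p-o\|^2+a-\|w\|^2}\le\|p-o\|+\delta$. Then $T_p^2-R_p^2=2\langle p-y,w\rangle$, so $T_p\le R_p+2|\langle W_p,w\rangle|$. Therefore
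$$1+5\delta<\sum_p\mu_pT_p\le1+\delta+2(\|w_L\|+\delta).$$
Thus $\|w_L\|>\delta$, and some basis vector $u$ has $|\langle u,w\rangle|>\delta^3$. Moving to one of the children $y\pm\delta^3u$ lowers the squared distance to $o$ by more than $\delta^6$. This can happen fewer than $\delta^{-6}$ times. ◀

▶ **Theorem 15.** *Suppose the local costs are monotone norms with polynomial time values and subgradients. For every constant $\varepsilon>0$, a $(2^{\mathrm{poly}(1/\varepsilon)},\varphi+\varepsilon)$-approximation to the largest local cost can be computed in polynomial time.*

**Proof.** Run **cover** with $\alpha=\varphi+7\delta$ and the sets of Lemma 14. That lemma shows that each marked set $P_i$ is covered within $\alpha r_i$ by its own centers. So the cost of the output is at most $\alpha r$.

Suppose $2/\delta^2$ marked sets share an optimal center $o$. For each such $P_j$, let $y_j$ be the point that Lemma 14 provides for $o$. Apply Lemma 3, and then apply $g_j$ to the resulting inequalities. We obtain a set $P_i$, marked before $P_j$, with
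$$f(y_i,P_j)\le(1+5\delta+1/\varphi+2\delta)r_j=\alpha r_j.$$
Then $P_j$ would not have been marked. So fewer than $2k/\delta^2$ sets are marked, and it remains to take $\delta=\Theta(\varepsilon)$. ◀

### 5.1 Approximation Improvement for Sums

For $cost_{\infty,1}$ the rescaled cost is $f(c,P)=\mathbb E\|p-c\|$, where $p$ is uniform in $P$. Here we can do better than $\varphi$. We approximate the point reached from the unknown optimal center by one smoothed step of Weiszfeld's iteration for the 1-median.

Given $o$ with $f(o,P)\le r$, define
$$R_p=\|p-o\|+\delta r,\qquad A=\mathbb E R_p,\qquad H=\frac1{\mathbb E[1/R_p]},\qquad u=\mathbb E\frac{p-o}{R_p},\qquad y^*=o+Hu.$$
Then $\|u\|\le1$ and $\delta r\le H\le A\le(1+\delta)r$.

▶ **Lemma 16.** *Given $P$ and $r>0$, one can compute in polynomial time, for fixed $\delta$, a set $Y(P,r)$ of $2^{\mathrm{poly}(1/\delta)}$ points that, for every $o$ with $f(o,P)\le r$, contains a point within $2\delta r$ of $y^*$.*

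**Proof.** Scale so that $r=1$. Let $\bar p$ be the centroid of $P$, and let $W_p=(p-\bar p)/(\|p-\bar p\|+1)$. Compute $L$ by Lemma 13, with uniform weights and $\kappa=\delta^2/4$. Let $Y$ be a $\delta$-net of the ball of radius 3 around $\bar p$ in $\bar p+L$.

By convexity $\|\bar p-o\|\le1$, so $\|y^*-\bar p\|\le3$. Also,
$$y^*-\bar p=\mathbb E[\theta_pW_p],\qquad\text{where}\quad0\le\theta_p=\frac{H(\|p-\bar p\|+1)}{R_p}\le\frac{2(\|p-o\|+2)}{\|p-o\|+\delta}\le\frac4\delta.$$
Let $w$ be the component of $y^*-\bar p$ orthogonal to $L$. Then $\|w\|^2=\mathbb E[\theta_p\langle W_p,w\rangle]\le(4/\delta)\kappa\|w\|$. So $\|w\|\le\delta$, and $y^*$ is within $2\delta$ of $Y$. ◀

▶ **Theorem 17.** *For every constant $\varepsilon>0$, a $(2^{\mathrm{poly}(1/\varepsilon)},\sqrt2+\varepsilon)$-approximation for $cost_{\infty,1}$ can be computed in polynomial time. Unless P = NP, the threshold of $cost_{\infty,1}$ is $\sqrt2$.*

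**Proof.** Run **cover** with $\alpha=\sqrt2+10\delta$ and the sets of Lemma 16. Fix an optimal center $o$. For each set $P_j$ assigned to it, define $A_j,H_j,u_j,y_j^*$ as above, using $r_j$. Suppose two such sets satisfy
$$r_i\le r_j,\qquad H_i\le(1+\delta)H_j,\qquad\langle u_i,u_j\rangle\ge-\delta.\tag{5}$$
Taking expectations over $p\in P_j$, Cauchy–Schwarz gives
$$\begin{aligned}
f(y_i^*,P_j)^2&\le A_j\cdot\mathbb E\frac{\|(p-o)-H_iu_i\|^2}{R_p}\\
&\le A_j\Big(A_j-2H_i\langle u_i,u_j\rangle+\frac{H_i^2}{H_j}\Big)\le2(1+2\delta)^2A_j^2.
\end{aligned}$$
So some $y\in Y(P_i,r_i)$ has
$$f(y,P_j)\le\big(\sqrt2(1+2\delta)(1+\delta)+2\delta\big)r_j\le\alpha r_j.$$
Since (5) holds for $i=j$, every marked set is covered by its own centers, and the cost is at most $\alpha r$.

Suppose $2/\delta^3$ marked sets are assigned to $o$. At least $2/\delta$ of their values $H_j/r_j\in[\delta,1+\delta]$ lie in a common interval of length $\delta^2$. By Observation 1, two of these sets, with $P_i$ marked before $P_j$, have $\langle u_i,u_j\rangle\ge-\delta$. They also have $H_i\le H_j+\delta^2r_j\le(1+\delta)H_j$. Thus (5) holds, and $P_j$ would not have been marked. So fewer than $2k/\delta^3$ sets are marked, and we take $\delta=\Theta(\varepsilon)$.

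For the lower bound, apply Theorem 10 with $\lambda=0$. The sets are then single points, on which $cost_{\infty,1}$ and $cost_{\infty,\infty}$ agree. ◀
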